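# Exact Regularization in Native Spaces and Rates of Convergence for Nonsmooth Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for value function approximation in a reproducing kernel Hilbert space usually assume that the value function lies in that space. This can fail even for smooth systems, because optimal value functions can have kinks. This paper removes the assumption for Matérn native spaces. We maximize the integral of a subsolution of the Hamilton–Jacobi–Bellman equation, subject to a gradient bound and a native norm penalty, and prove that this regularization is *exact*. For a large bound and a small positive penalty, the maximizer equals the optimal value function on any prescribed compact set of regular states. These states form an open set of full measure in each sublevel set interior to the computational domain. Kernel approximations at arbitrary centers therefore converge there at a rate given by a power function, and their feedback laws are stabilizing and nearly optimal. The approximations are computed by a policy iteration that converges linearly from every initial guess.

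## I. Introduction

Suppose that a state $x(t)\in\mathbb R^d$ evolves under an input $u(t)\in\mathbb R^m$ according to
$$\dot x=f(x)+g(x)u,\qquad x(0)=x_0. \tag{1}$$
Let $V(x_0)$ be the infimum of $\int_0^\infty r(x,u)\,dt$, where $r(x,u)=Q(x)+u^{\mathsf T}Ru$, over all $u\in L^2$ for which $x(t)\to0$. We assume only the following.

- **(A1)** $f,g,Q$ are $C^\infty$, $f(0)=0$, and $R$ is symmetric positive definite.
- **(A2)** $Q(0)=0$, $Q>0$ elsewhere, and $\nabla^2Q(0)$ is positive definite.
- **(A3)** The pair $(Df(0),g(0))$ is stabilizable.

Put $G=gR^{-1}g^{\mathsf T}$, $|p|_G^2=p^{\mathsf T}Gp$, and $\mathcal H(x,p)=f\cdot p+Q-\frac14|p|_G^2$. A differentiable function $v$ determines a feedback law, a closed-loop vector field, and a residual:
$$\mu_v=-\tfrac12R^{-1}g^{\mathsf T}\nabla v,\qquad \psi_v=f+g\mu_v,\qquad F(v)=\mathcal H(\cdot,\nabla v).$$
The Hamilton–Jacobi–Bellman (HJB) equation is $F(V)=0$, and we call $v$ a subsolution if $F(v)\ge0$. Expanding the squares gives
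$$F(v+w)=F(v)+\psi_v\cdot\nabla w-\tfrac14|\nabla w|_G^2, \tag{2}$$
$$\psi_v\cdot\nabla w+r(\cdot,\mu_v)=F(w)+\tfrac14|\nabla(w-v)|_G^2. \tag{3}$$

The classical analyses of Galerkin policy iteration (PI) [2], [3] work with continuously differentiable value functions. Bouland et al. [1] asked how the approximation error depends on the number and placement of kernel centers. For the evaluation of one given policy, they bound the native norm error by a power function. They assume that the value function lies in the range of the kernel integral operator, that a persistence of excitation (PE) condition holds, and that the Galerkin method converges. Later kernel methods address the nonlinear HJB equation itself [4]–[6], again with approximation theory aimed at smooth solutions. However, (A1)–(A3) do not make $V$ differentiable. A kink appears wherever two optimal trajectories compete, as in [7] and Section IV. In that case $V$ belongs to no native space of $C^1$ functions.

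Maximization over subsolutions is an established way to treat nonsmooth problems [8], [9], and it has been combined with kernels in [10], [11]. The recent work [11] allows $V$ to lie outside the native space and proves convergence of objective values, noting that rates would need further regularity. The existence of nearly optimal smooth feedback laws is studied in [7]. For a class of stationary equations, [12] constructs grid schemes with second order accuracy on regions of smoothness.

This paper shows that a bound of the form sought in [1] holds for the optimal value function, away from its kinks, with no hypothesis on its regularity.

### A. Summary of New Results

Let $a_*$ be the supremum of the levels $a$ for which $\{V\le a\}$ is bounded, and put $D=\{V<a_*\}$. If all sublevel sets are bounded, then $D=\{V<\infty\}$. The *regular set* $\mathcal R$ consists of the points of $D$ near which $V$ is $C^2$.

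Fix a compact convex set $\Omega$ with the origin in its interior. It need not be invariant. Let $\mathcal R_\Omega$ consist of the points of $\mathcal R$ whose optimal trajectory stays in $\operatorname{int}\Omega$. By Theorem 5 in the Appendix, $\mathcal R_\Omega$ is open, and it contains almost every point of $\{V<a\}$ whenever $\{V\le a\}\subset\operatorname{int}\Omega$.

Let $H$ be the native space of a Matérn kernel of smoothness $\nu>2$. For $L\ge1$ and $0<\lambda\le1$, we study the convex program
$$\begin{aligned}&\text{maximize}\quad J(v):=\int_\Omega v\,dx-\lambda\|v\|_H^2\\&\text{subject to}\quad v(0)=0,\quad F(v)(x)\ge0,\quad|\nabla v(x)|\le L|x|\quad(x\in\Omega).\end{aligned}\tag{4}$$
It uses no information about the location of the kinks. Let $v_\lambda$ be its solution in $H$, and let $v_N$ be its solution in a space spanned by $N$ kernel sections. For every compact $K\subset\mathcal R_\Omega$, once $L$ is large and $\lambda$ is small, we prove that
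$$v_\lambda=V\ \text{ on }K,\qquad\quad \|v_N-V\|_{H(K)}\le CL^2\lambda^{-1}\,\mathcal P_N .$$
Here $\mathcal P_N$ is a computable power function of the centers.

1. The identity $v_\lambda=V$ (Theorem 1) is the main result. Neither the penalty nor the kinks cause any error on $K$.
2. The error bound (Theorem 3) holds for every set of centers. In terms of their fill distance $h_\Xi$, it has order $h_\Xi^{\nu-2}$, and $\nu$ can be as large as desired.
3. The order doubles in $L^1(K)$, the feedback law exponentially stabilizes all states in $K$, and its excess cost is quadratic in the controller error. Finitely many constraints suffice (Theorem 4).
4. A regularized PI computes $v_N$ from any initial guess, at a linear rate independent of the centers (Theorem 2). No admissible initial policy or PE condition is needed.

The closest precedent we know for Theorem 1 is elastic-plastic torsion, where the constraint is $|\nabla v|\le1$ and the penalty is the Dirichlet integral. There the solution equals the distance function outside a set that shrinks to the ridge [13] or the cut locus [14]. Those arguments use the maximum principle to replace the gradient constraint by an obstacle. That tool is unavailable here: the penalty has high order and is generally nonlocal, and the Hamiltonian has a drift and may be degenerate.

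We use instead a localized energy argument, in the tradition of Bernis [15], followed by a De Giorgi iteration. The key step is a cutoff adapted to the optimal flow, for which the constraint violation is a high power of the error. Exact regularization of finite linear programs goes back to [16].

## II. Theoretical Foundations

### A. Symbols and Definitions

Positive constants $C,c$ may depend on $f,g,Q,R,\Omega,\nu$ and on a given compact set $K$. Unless stated otherwise, they do not depend on $L$, $\lambda$, or the discretization. We write $w^-=\max(-w,0)$ and
$$[w]:=\sup_{x\in\Omega\setminus\{0\}}|\nabla w(x)|/|x|.$$
On $\Omega$ we have $c|x|^2\le Q\le C|x|^2$ and $|f|\le C|x|$.

### B. Reproducing Kernels and Native Spaces

Let $\nu>2$ be real and put $\tau=\nu+d/2$. The suitably normalized Matérn kernel $\mathfrak K$ has native space $H=H^\tau(\mathbb R^d)$, with $\|w\|_H=\|Sw\|_{L^2}$ and $S=(I-\Delta)^{\tau/2}$ [17]. The native norm over a subset $K$ is
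$$\|w\|_{H(K)}=\inf\{\|z\|_H: z\in H,\ z=w\text{ on }K\}.$$

*1) Localization in native spaces.* We need three standard facts.

First, let $k_0=\lceil\tau\rceil+d+1$ and let $\zeta$ be smooth and supported in $\Omega$. Then $\|\zeta w\|_H\le C\|\zeta\|_{C^{k_0}}\|w\|_H$, and
$$\big|(w,\zeta^2w)_H-\|\zeta w\|_H^2\big|\le C\|\zeta\|_{C^{k_0}}^2\,\|w\|_H^{2-1/\tau}\,\|w\|_{L^2}^{1/\tau}. \tag{5}$$
Indeed, the difference equals $(Sw,[S,\zeta]\zeta w)_{L^2}-([S,\zeta]w,S\zeta w)_{L^2}$, where $[S,\zeta]$ is the commutator. With $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, we have
$$|\langle\omega\rangle^\tau-\langle\omega'\rangle^\tau|\le C\langle\omega-\omega'\rangle^\tau\langle\omega'\rangle^{\tau-1}.$$
Young's inequality therefore bounds $[S,\zeta]:H^{\tau-1}\to L^2$ by $C\|\zeta\|_{C^{k_0}}$. Interpolating $H^{\tau-1}$ between $L^2$ and $H$ gives (5).

Second, off the diagonal, the kernel of $S^2$ is a function bounded by $C|x-y|^{-d-2\tau}$ [18, Ch. VI, §4]. Thus, if $w\in H$ has compact support disjoint from the support of $z\in H$,
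$$|(z,w)_H|\le C\iint\frac{|w(x)|\,|z(y)|}{|x-y|^{d+2\tau}}\,dx\,dy. \tag{6}$$

Third, for integers $0\le j<\nu$,
$$\|w\|_{L^1}+\|w\|_H^2\le E\quad\Longrightarrow\quad\|w\|_{C^j}\le CE^{1-\theta_j/2},\qquad\theta_j:=\frac{j+d}{\nu+d}. \tag{7}$$
For $E\ge1$ this follows from the Sobolev embedding. For $E<1$, split $\int\langle\omega\rangle^j|\hat w|$ at the radius $\ell=E^{-1/(2\nu+2d)}$. The two parts are at most $C\ell^{j+d}E$ and $C\ell^{j-\nu}E^{1/2}$.

*2) Approximation in native spaces.* Let $H_\circ=\{w\in H:w(0)=0,\ \nabla w(0)=0\}$. On this space $[w]\le C\|w\|_H$. Its kernel $\mathfrak K_\circ$ differs from $\mathfrak K$ by a term of rank $d+1$. For centers $\Xi_N=\{\xi_1,\dots,\xi_N\}\subset\Omega\setminus\{0\}$, let $H_N=\operatorname{span}\{\mathfrak K_\circ(\cdot,\xi_i)\}$, with reproducing kernel $\mathfrak K_N$ and orthogonal projection $\Pi_N$. Define
$$\mathcal P_N:=\sup\{[w-\Pi_Nw]:w\in H_\circ,\ \|w\|_H\le1\}.$$
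The reproducing formula for derivatives [19] makes this explicit:
$$\mathcal P_N=\sup_{x\in\Omega\setminus\{0\}}|x|^{-1}\,\big\|\nabla_x\nabla_y^{\mathsf T}(\mathfrak K_\circ-\mathfrak K_N)(x,y)|_{y=x}\big\|^{1/2}.$$

Let $h_\Xi=\sup_{x\in\Omega}\min_i|x-\xi_i|$. For small $h_\Xi$, any $z\in H$ that vanishes on $\Xi_N$ satisfies $\|\nabla^2z\|_{L^\infty(\Omega)}\le Ch_\Xi^{\nu-2}\|z\|_H$ [20]. Taking $z=w-\Pi_Nw$ and using the convexity of $\Omega$ gives
$$\mathcal P_N\le Ch_\Xi^{\nu-2}. \tag{8}$$

## III. Offline Approximation of a Nonsmooth Value Function

### A. The Variational Framework in a Native Space

Let $X$ be $H_\circ$ or $H_N$, and set $\mathcal P=0$ or $\mathcal P=\mathcal P_N$, respectively. For a test set $Y\subset\Omega$, let $\mathrm P(X,Y)$ be problem (4) posed over $X$, with the two inequalities imposed only on $Y$.

By (2), $F$ is concave. The feasible set is therefore closed and convex, and it contains $0$. Hence there is a unique solution $v$, and $J(v)\ge0$. If $[v]\le2L$, then $J(v)\le CL$. In this notation $v_\lambda$ solves $\mathrm P(H_\circ,\Omega)$ and $v_N$ solves $\mathrm P(H_N,\Omega)$.

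We measure constraint violation by
$$\sigma_Y(w)=\sup_{y\in Y\setminus\{0\}}\max\Big\{0,\ -\frac{F(w)(y)}{Q(y)},\ \frac{|\nabla w(y)|}{L|y|}-1\Big\}.$$
This is a finite convex function on $H_\circ$. Its one-sided directional derivative is written $\sigma_Y'(v;w)$. The derivative of $J$ is $J'(v)w=\int_\Omega w-2\lambda(v,w)_H$.

**Lemma 1.** *The solution $v$ of $\mathrm P(X,Y)$ satisfies*
$$J(w)+\lambda\|w-v\|_H^2\le(1+\sigma_Y(w))J(v)\qquad(w\in X), \tag{9}$$
$$J'(v)w\le J(v)\,\sigma_Y'(v;w)+C(1+LJ(v))\,\mathcal P\,\|w\|_H\qquad(w\in H_\circ). \tag{10}$$

*Proof.* Let $w\in X$ and $\vartheta=1/(1+\sigma_Y(w))$. Since $F(\vartheta w)\ge\vartheta F(w)+(1-\vartheta)Q$, the function $\vartheta w$ is feasible. Hence $\vartheta J(w)\le J(\vartheta w)\le J(v)$. So $v$ maximizes $J-J(v)\sigma_Y$ over $X$, and strong concavity gives (9).

Differentiating (9) at $v$ gives $J'(v)w\le J(v)\sigma_Y'(v;w)$ for $w\in X$. This proves (10) if $X=H_\circ$.

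If $X=H_N$, apply this inequality to $\Pi_Nw$ and put $z=w-\Pi_Nw$. Since $z\perp v$, we have $J'(v)z=\int_\Omega z\le C[z]$. On $Y$ we have $|\psi_v(y)|\le CL|y|$, so (2) gives $\sigma_Y'(v;-z)\le CL[z]$. Now (10) follows from $[z]\le\mathcal P_N\|w\|_H$ and the subadditivity of $\sigma_Y'(v;\cdot)$. ∎

### B. Exactness of the Regularization

**Theorem 1.** *There is an exponent $\kappa=\kappa(d,\nu)>0$ with the following property. For every compact $K\subset\mathcal R_\Omega$ there is a number $L_K$ such that*
$$v_\lambda=V\quad\text{on a neighborhood of }K$$
*whenever $L\ge L_K$ and $0<\lambda\le L^{-\kappa}$. The feedback law $\mu_{v_\lambda}$ is then optimal from every initial state in $K$.*

We first fix the geometry. Theorem 5(4) supplies $W\in C^\infty(\mathcal R_\Omega)$ whose sublevel sets $K_t=\{W\le t\}$ are compact, with
$$W<0\ \text{ on }K\cup\{0\},\qquad\psi_V\cdot\nabla W\le-1\ \text{ on }\{W\ge0\}. \tag{11}$$
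For $t\ge0$, the set $K_t$ is invariant under the optimal flow. Since $\nabla W$ is bounded on $K_2$,
$$\operatorname{dist}(K_t,\mathbb R^d\setminus K_{t'})\ge c(t'-t),\qquad0\le t<t'\le2. \tag{12}$$
Choose $U\in C_c^\infty(\mathcal R_\Omega)$ equal to $V$ near $K_2$, and choose a level $a$ with $\max_{K_2}V<a<a_*$. By Theorem 5(1)–(2), we can take $L_K$ so large that
$$|\nabla\min(V,a)|\le\tfrac12L_K|x|\quad\text{a.e. in }\Omega. \tag{13}$$
We assume $L\ge L_K$ from now on, and enlarge $L_K$ when needed.

The next lemma gives a crude estimate that starts the iteration.

**Lemma 2.** *Let $k=\lceil\tau\rceil$ and $\lambda\le c$. Then $v_\lambda\le V$ on $\mathcal R_\Omega$, and*
$$\|U-v_\lambda\|_{L^1(K_1)}+\lambda\|U-v_\lambda\|_H^2\le\mathcal E:=CL^3\lambda^{1/(2k+1)}.$$

*Proof.* Consider the Lipschitz functions on $\Omega$ that vanish at $0$ and satisfy the inequalities in (4) almost everywhere. This class is closed under pointwise maxima. It is compact in $C(\Omega)$, because it is equi-Lipschitz and the constraints are convex in the gradient. An element $\bar V$ with maximal integral is therefore its largest element.

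In particular $\bar V\ge v_\lambda$. By (13) and Theorem 5(2), also $\bar V\ge\min(V,a)$.

On $\mathcal R_\Omega$, (2) gives $\psi_V\cdot\nabla(\bar V-V)\ge0$ almost everywhere. By Fubini's theorem and continuity, $\bar V-V$ is nondecreasing along every optimal trajectory in $\mathcal R_\Omega$. Its limit is $0$, so $\bar V\le V$ there. Hence $\bar V=V$ on $K_2$.

We now smooth $\bar V$. For small $\delta>0$, put
$$\Theta_z(x)=(1-\delta)x+\delta|x|^2z,\qquad w(x)=\int\bar V(\Theta_z(x))\,\pi(z)\,dz.$$
Here $\pi$ is a smooth probability density supported in a ball about $0$ so small that $|x|^2z\in\Omega$ and $|x||z|\le1$ for all $x\in\Omega$. Each $\Theta_z$ is a bi-Lipschitz map of $\Omega$ into itself, with
$$|\Theta_z(x)|\le|x|,\qquad|\Theta_z(x)-x|\le C\delta|x|,\qquad|D\Theta_z-I|\le C\delta.$$
For $|x'|\le|x|$ and $|p|\le CL|x|$, we have $|\partial_x\mathcal H(x',p)|\le CL^2|x|$ and $|\partial_p\mathcal H(x',p)|\le CL|x|$. The chain rule thus gives, almost everywhere,
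$$F(\bar V\circ\Theta_z)\ge-C\delta L^2Q,\qquad|\nabla(\bar V\circ\Theta_z)|\le(1+C\delta)L|x|.$$
By Jensen's inequality, $w$ satisfies the same bounds. Moreover $|w-\bar V|\le C\delta L$.

Near the origin $\bar V=V$ is smooth, so the derivatives of $w$ are bounded there. Away from the origin, the substitution $y=\Theta_z(x)$ places all derivatives on a smooth kernel of width comparable to $\delta$. Hence $\|w\|_{C^k(\Omega)}\le CL\delta^{-k}$. By Sobolev extension we may regard $w$ as an element of $H_\circ$, with
$$\|w\|_H\le CL\delta^{-k},\qquad\sigma_\Omega(w)\le C\delta L^2.$$
Now (9) yields $J(w)\le J(v_\lambda)+C\delta L^3$, and therefore
$$\int_\Omega(\bar V-v_\lambda)+\lambda\|v_\lambda\|_H^2\le CL^3(\delta+\lambda\delta^{-2k}).$$
Take $\delta=\lambda^{1/(2k+1)}$. ∎

The main estimate says that the local error on one sublevel set of $W$ is superlinear in the error on a slightly larger one. We state it for general $X$ and $Y$ so that it also applies to discrete problems.

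**Lemma 3.** *Let $v$ solve $\mathrm P(X,Y)$, and suppose $[v]\le2L$. Put $e=U-v$ and*
$$E(t)=\|e\|_{L^1(K_t)}+\lambda\|e\|_{H(K_t)}^2.$$
*For $0\le t<t+4\delta\le1$, define*
$$s=\max_{K_{t+\delta}}e^-,\qquad T=\sup_{x\in K_{t+\delta}}\int_{\mathbb R^d\setminus K_{t+2\delta}}\frac{|e(y)|\,dy}{|x-y|^{d+2\tau}}.$$
*There are positive exponents $\alpha,b$, depending only on $d$ and $\nu$, and a constant $c_1>0$ such that, if $E(t+4\delta)\le1$ and $\lambda(1+T)\le c_1$, then*
$$E(t)\le C(L/\delta)^b\big(E(t+4\delta)^{1+\alpha}+s+\mathcal P^2/\lambda\big). \tag{14}$$

*Proof.* Write $E=E(t+4\delta)$. Let $\Gamma$ denote any factor of the form $C(L/\delta)^b$ with $b=b(d,\nu)$.

Fix a smooth nonincreasing function $\varphi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. With $q=2d+2$, define
$$\rho=\varphi\Big(\frac{W-t}\delta\Big),\qquad\zeta=\rho^{q/2},\qquad\chi=\rho^q,\qquad\eta=\varphi\Big(\frac{W-t-2\delta}\delta\Big),$$
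all extended by zero outside $\mathcal R_\Omega$. Their $C^j$ norms are $O(\delta^{-j})$. We will test (10) with $w=\chi e\in H_\circ$.

*Step 1: a uniform bound.* We may assume $E>0$. The function $e$ is $CL$-Lipschitz on $\Omega$. By (12), a ball of radius $c\delta E^{1/(d+1)}$ centered in $K_{t+3\delta}$ lies in $K_{t+4\delta}$. Averaging $|e|$ over such balls gives
$$M:=\max_{K_{t+3\delta}}|e|\le\Gamma E^{1/(d+1)}. \tag{15}$$

*Step 2: the constraints.* On $K_1$ we have $v+e=V$ and $F(V)=0$. Therefore
$$\psi_v=\psi_V+\tfrac12G\nabla e,\qquad\psi_v\cdot\nabla e=\tfrac14|\nabla e|_G^2-F(v).$$
For $0<\epsilon\le1$, identity (2) gives
$$F(v+\epsilon w)=(1-\epsilon\chi)F(v)+\epsilon Z-\tfrac{\epsilon^2}4|\nabla w|_G^2,$$
where
$$Z=\tfrac14\chi|\nabla e|_G^2+e\,\psi_v\cdot\nabla\chi=e\,\psi_V\cdot\nabla\chi+\tfrac14|\zeta\nabla e+2e\nabla\zeta|_G^2-e^2|\nabla\zeta|_G^2.$$
The term $(1-\epsilon\chi)F(v)$ is nonnegative on $Y$. The term in $\epsilon^2$ is bounded by $C\epsilon^2[w]^2Q$, so it does not contribute to $\sigma_Y'(v;w)$.

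Where $\nabla\rho=0$, we have $Z\ge0$. Where $\nabla\rho\ne0$, (11) gives
$$|x|\ge c,\qquad Q\ge c,\qquad\psi_V\cdot\nabla\rho\ge c|\nabla\rho|.$$
At such a point, if $e\ge0$, then
$$Z\ge e\,\rho^{q-2}|\nabla\rho|\,(c\rho-Ce/\delta).$$
The right side can be negative only if $\rho\le Ce/\delta$, so $Z\ge-C(M/\delta)^q$. If $e<0$, then $|e|\le s\le CL$, and $Z\ge-\Gamma s$.

For the gradient constraint at $y\in Y$, (13) gives
$$|\nabla(v+\epsilon w)|\le(1-\epsilon\chi)L|y|+\tfrac12\epsilon\chi L|y|+\epsilon|e||\nabla\chi|.$$
There is no violation where $\nabla\rho=0$. Elsewhere the relative violation is at most
$$\epsilon\rho^{q-1}(CM/\delta-\rho/2)\le C\epsilon(M/\delta)^q.$$
Combining these bounds with (15), we obtain
$$\sigma_Y'(v;w)\le\Gamma(M^q+s)\le\Gamma(E^2+s). \tag{16}$$

*Step 3: the objective.* Since $v=U-(1-\eta)e-\eta e$,
$$J'(v)w=\int\chi e-2\lambda(U,\chi e)_H+2\lambda((1-\eta)e,\chi e)_H+2\lambda(\eta e,\chi e)_H.$$
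The first term is at least $\|\chi e\|_{L^1}-Cs$. Since $S^2U$ is bounded, and by (6), the next two terms together have modulus at most $C\lambda(1+T)\|\chi e\|_{L^1}$. We choose $c_1$ so that this is at most $\frac12\|\chi e\|_{L^1}$.

For the last term, apply (5) to $\eta e$, noting that $\zeta\eta=\zeta$. We have $\lambda\|\eta e\|_H^2\le\Gamma E$ and $\|\eta e\|_{L^2}^2\le ME$. Since $\lambda\le1$, it follows that
$$\lambda(\eta e,\chi e)_H\ge\lambda\|\zeta e\|_H^2-\Gamma M^{1/(2\tau)}E.$$
With $\alpha=1/(2\tau(d+1))$, we conclude that
$$J'(v)w\ge\tfrac12\|\chi e\|_{L^1}+2\lambda\|\zeta e\|_H^2-\Gamma(E^{1+\alpha}+s). \tag{17}$$

*Step 4: conclusion.* We have $\|w\|_H\le\Gamma\|\zeta e\|_H$. So (10), (16), and Young's inequality give
$$J'(v)w\le\Gamma(E^2+s+\mathcal P^2/\lambda)+\lambda\|\zeta e\|_H^2.$$
Combine this with (17). Since $\zeta=\chi=1$ on $K_t$, we have $E(t)\le\|\chi e\|_{L^1}+\lambda\|\zeta e\|_H^2$, and (14) follows. ∎

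*Proof of Theorem 1.* Take $v=v_\lambda$ in Lemma 3. Then $\mathcal P=0$, and $s=0$ by Lemma 2. Set
$$\kappa=(2k+1)\Big(3+\frac{b+1}\alpha\Big).$$
For $\lambda\le L^{-\kappa}$ this gives $L^b\mathcal E^\alpha\le C/L$. In particular, $\mathcal E\le1$ when $L_K$ is large.

Put $t_j=2^{-j}$, $\delta_j=2^{-j-3}$, $E_j=E(t_j)$, and $A=\max\{2^{b/\alpha},2^{d+2\tau+1}\}$. We claim that
$$E_j\le\mathcal EA^{-j}\qquad\text{for all }j\ge0.$$
The case $j=0$ is Lemma 2. Assume the claim for $j\le n$, and take $t=t_{n+1}$ and $\delta=\delta_n$, so that $t+4\delta=t_n$.

To bound $T$, let $x\in K_{t+\delta}$ and $y\notin K_{t+2\delta}$. If $y\notin K_1$, then $|x-y|\ge c$. Otherwise $y\in K_{t_j}\setminus K_{t_{j+1}}$ for some $j\le n$. In that case $W(y)-W(x)\ge\delta_j$, so $|x-y|\ge c2^{-j}$ by (12). Hence
$$T\le C\|e\|_{L^2}+C\sum_{j\le n}2^{j(d+2\tau)}E_j\le C\lambda^{-1/2},$$
with $C$ independent of $n$. Thus $\lambda(1+T)\le c_1$ when $L_K$ is large, and Lemma 3 gives
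$$E_{n+1}\le CL^b2^{nb}(\mathcal EA^{-n})^{1+\alpha}\le(C/L)\,\mathcal EA^{-n}.$$
Taking $L_K\ge CA$ completes the induction.

It follows that $E(0)=0$. So $v_\lambda=V$ on $K_0$, whose interior contains $K$ and all optimal trajectories that start in $K$. ∎

### C. Coordinate Realizations and Policy Iteration

Let $\mathbb K=[\mathfrak K_\circ(\xi_i,\xi_j)]$ and $\mathbf m_j=\int_\Omega\mathfrak K_\circ(x,\xi_j)\,dx$. Let $\Phi(y)\in\mathbb R^{d\times N}$ have columns $\nabla_y\mathfrak K_\circ(y,\xi_j)$. In the coordinates $v=\sum_j\mathbf a_j\mathfrak K_\circ(\cdot,\xi_j)$, problem $\mathrm P(H_N,Y)$ maximizes $\mathbf m^{\mathsf T}\mathbf a-\lambda\mathbf a^{\mathsf T}\mathbb K\mathbf a$ subject to
$$\tfrac14|\Phi(y)\mathbf a|_{G(y)}^2\le f(y)^{\mathsf T}\Phi(y)\mathbf a+Q(y),\qquad|\Phi(y)\mathbf a|\le L|y|\qquad(y\in Y).$$
For finite $Y$ this is a second-order cone program that uses $f,g,Q$ only at the test points.

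Its solution $v$ can also be found by alternating policy evaluation and improvement. Choose $\Lambda\ge J(v)$. The value $\Lambda=(4\lambda)^{-1}\iint_{\Omega\times\Omega}\mathfrak K_\circ$, which is the unconstrained maximum of $J$ on $H_\circ$, always works. Choose $C_G>0$ such that $\frac14|\nabla w|_G^2\le C_GQ\|w\|_H^2$ on $\Omega$ for all $w\in H_\circ$, and put $\gamma=\Lambda C_G$.

Given $v^i\in H_N$, form the policy $\mu=\mu_{v^i}$. Let $v^{i+1}$ be the optimal $w\in H_N$ in
$$\begin{aligned}&\text{maximize}\quad J(w)-\Lambda\sigma-\gamma\|w-v^i\|_H^2\quad\text{over }w\in H_N,\ \sigma\ge0,\\&\text{subject to}\quad(f+g\mu)\cdot\nabla w+r(y,\mu)\ge-\sigma Q,\quad|\nabla w|\le(1+\sigma)L|y|\quad\text{on }Y.\end{aligned}\tag{18}$$
The first constraint is a one-sided form of the policy evaluation equation. The iteration is an instance of the prox-linear method, and the following proof is the usual argument for that method (see [21]).

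**Theorem 2.** *For any centers, any test set, and any $v^0\in H_N$,*
$$\|v^i-v\|_H\le\Big(\frac\gamma{\gamma+2\lambda}\Big)^{i/2}\|v^0-v\|_H.$$

*Proof.* Let $\sigma_i(w)$ be the least admissible $\sigma$ in (18). It is convex in $w$, and (3) gives
$$\sigma_i(w)\le\sigma_Y(w)\le\sigma_i(w)+C_G\|w-v^i\|_H^2.$$
Put $\Psi(w)=J(w)-\Lambda\sigma_i(w)-\gamma\|w-v^i\|_H^2$. Then $\Psi(v)=J(v)-\gamma\|v-v^i\|_H^2$. Strong concavity and (9) yield
$$\Psi(v)+(\lambda+\gamma)\|v^{i+1}-v\|_H^2\le\Psi(v^{i+1})\le J(v^{i+1})-\Lambda\sigma_Y(v^{i+1})\le J(v)-\lambda\|v^{i+1}-v\|_H^2.$$
Rearranging gives the contraction. ∎

### D. Offline Rates of Convergence

**Theorem 3.** *For every set of centers,*
$$\|v_N-v_\lambda\|_H\le CL^2\lambda^{-1}\mathcal P_N.$$
*Consequently, if $K$, $L$, and $\lambda$ are as in Theorem 1, then*
$$\|v_N-V\|_{H(K)}\le CL^2\lambda^{-1}\mathcal P_N.$$

*Proof.* More generally, let $v$ solve $\mathrm P(H_N,Y)$ with $[v]\le2L$, and put $w=v_\lambda-v$. By convexity, $\sigma_Y'(v;w)\le\sigma_Y(v_\lambda)=0$ and $\sigma_\Omega'(v_\lambda;-w)\le\sigma_\Omega(v)$. Applying (10) to both problems gives
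$$2\lambda\|w\|_H^2=J'(v)w+J'(v_\lambda)(-w)\le CL^2\mathcal P_N\|w\|_H+CL\,\sigma_\Omega(v). \tag{19}$$
For $v=v_N$ the last term vanishes. The second assertion follows from Theorem 1. ∎

**Observations.**

(1) The bound has the form of [1, Theorem 2], but it concerns the optimal value function and needs none of the three hypotheses recalled in Section I. The constraints make $v_\lambda$ satisfy a source-type condition automatically, which permits a version of the doubling argument of [22]. The scheme differs from the least-squares Galerkin method of [1], and $\mathcal P_N$ is a power function for gradients rather than values.

(2) Kinks must be excluded. Since $H\subset C^2$, no element of $H$ can agree with $V$ near a point of $D\setminus\mathcal R$. Within a sublevel set interior to $\Omega$, Theorem 1 therefore covers every point at which local agreement is possible.

(3) The choice of kernel matters. The Gaussian native space consists of analytic functions, whereas (A1)–(A3) do not make $V$ analytic even near the origin.

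(4) The threshold $L_K$ is not explicit, and we make no claim about the feedback law outside $\mathcal R_\Omega$. The next corollary shows that $L_K$ need not be known.

**Corollary 1.** *Let $h_\Xi\to0$, and choose $\lambda=1/\log(1/h_\Xi)$ and $L=\log(1/\lambda)$. This single sequence of approximations satisfies*
$$\|v_N-V\|_{H(K)}=O\big(h_\Xi^{\nu-2}\log^2(1/h_\Xi)\big)$$
*for every compact $K\subset\mathcal R_\Omega$.*

*Proof.* Eventually $L\ge L_K$ and $\lambda=e^{-L}\le L^{-\kappa}$. Apply Theorem 3 and (8). ∎

We turn to the controller and to finite test sets. Near the origin the constraints depend on direction, so we use the polar metric
$$\mathsf d(x,y)=|x-y|+\big|x/|x|-y/|y|\big|.$$
Let $h_Y$ be the fill distance of $Y\setminus\{0\}$ in $\Omega\setminus\{0\}$ for this metric. A fill distance at most $h$ can be attained with $O(h^{-d})$ points.

**Theorem 4.** *Let $K\subset\mathcal R_\Omega$ be compact. After enlarging $L_K$, fix $L\ge L_K$ and $\lambda\le L^{-\kappa}$. Let $v$ solve $\mathrm P(H_N,Y)$, where either $Y=\Omega$ or $\nu>3$. Put*
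$$\varepsilon=\mathcal P_N+h_Y^\beta,\qquad\beta=\frac\tau{d+3},\qquad\theta=\frac{d+2}{\nu+d}<1.$$
*If $\varepsilon$ is sufficiently small, the following hold, with constants that may depend on $L$ and $\lambda$.*

1. *$\|v-V\|_{H(K)}\le C\varepsilon$ and $\|v-V\|_{L^1(K)}\le C\varepsilon^2$.*
2. *$|\mu_v(x)-\mu_V(x)|\le C\varepsilon^{2-\theta}|x|$ on $K$.*
3. *From every $x_0\in K$, the closed-loop trajectory under $\mu_v$ stays in $\Omega$ and tends to $0$ exponentially. Its cost is at most $(1+C\varepsilon^{4-2\theta})V(x_0)$.*

*Proof.* By Theorem 1, applied to $K_1$, we may assume that $v_\lambda=V$ on $K_1$.

*Step 1: a first estimate.* If $z$ is a $C^2$ vector field with $z(0)=0$, then
$$\frac{z(x)}{|x|}=\int_0^1Dz(\ell x)\frac x{|x|}\,d\ell.$$
This quotient is bounded and $\mathsf d$-Lipschitz, with constant $C\|z\|_{C^2}$. Similarly, $Q/|x|^2$ is $\mathsf d$-Lipschitz, and it is bounded away from zero.

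Since $J(v)\ge0$, we have $\|v\|_H\le C$. If $\nu>3$, it follows that $F(v)/Q$ and $|\nabla v|/|x|$ are uniformly $\mathsf d$-Lipschitz. Thus $\sigma_\Omega(v)\le Ch_Y$, which also holds trivially if $Y=\Omega$.

For small $\varepsilon$ we therefore have $[v]\le2L$, and (19) gives $\|v-v_\lambda\|_H\le C(\mathcal P_N+h_Y^{1/2})\le1$. In the notation of Lemma 3,
$$E(1)\le C\varepsilon^{\alpha_0},\qquad\alpha_0=\min\{1,1/(2\beta)\}.$$

*Step 2: improvement.* Since $\beta\theta_3=\tau/(\nu+d)<1$, the number $\alpha_1=\min\{\alpha,(1/\beta-\theta_3)/2\}$ is positive. Choose $n=n(d,\nu)$ with $\alpha_0(1+\alpha_1)^n\ge2$, and put $\delta=1/(8n)$.

By Lemma 2 and Step 1, $\|e\|_H\le2\lambda^{-1/2}$. Hence $\lambda(1+T)\le C\sqrt\lambda$, with this $C$ independent of $L$ and $\lambda$. So the condition on $T$ in Lemma 3 holds when $L_K$ is large.

Let $E=E(t+4\delta)$. If $Y=\Omega$, then $v\le V$ on $K_1$ as in Lemma 2, and $s=0$. Otherwise, take $\eta$ from the proof of Lemma 3 and set
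$$\tilde F=-\psi_U\cdot\nabla(\eta e)-\tfrac14|\nabla(\eta e)|_G^2.$$
This function equals $F(v)$ on $K_{t+2\delta}$. By the observation in Step 1, $\tilde F/Q$ is $\mathsf d$-Lipschitz with constant $C\|\eta e\|_{C^3}$. For small $h_Y$, every nonzero point of $K_{t+\delta}$ is within $\mathsf d$-distance $2h_Y$ of a test point in $K_{t+2\delta}$. Hence
$$-\psi_V\cdot\nabla e\ge F(v)\ge-Ch_Y\|\eta e\|_{C^3}\,Q\qquad\text{on }K_{t+\delta}.$$
Integrating along optimal trajectories and using (7), we obtain
$$s\le Ch_Y\|\eta e\|_{C^3}\le C\varepsilon^{1/\beta}E^{1-\theta_3/2}\le C(E^{1+\alpha_1}+\varepsilon^2).$$
The last inequality follows by treating the cases $E\ge\varepsilon^2$ and $E<\varepsilon^2$ separately.

Lemma 3 now gives $E(t)\le C(E(t+4\delta)^{1+\alpha_1}+\varepsilon^2)$. After $n$ applications, $E(1/2)\le C\varepsilon^2$. This proves assertion 1.

*Step 3: the closed loop.* Multiply $e$ by a smooth cutoff equal to $1$ on $K_{1/4}$ and supported in $K_{1/2}$. By (7), the product has $C^2$ norm at most $C\varepsilon^{2-\theta}$. Its gradient vanishes at $0$, so
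$$|\nabla e(x)|\le C\varepsilon^{2-\theta}|x|\qquad\text{on }K_0.$$
This proves assertion 2.

For small $\varepsilon$, (11) gives $\psi_v\cdot\nabla W<0$ on $\{W=0\}$. Thus $K_0$ is invariant under $\psi_v$. On $K_0$, identity (3) gives
$$\psi_v\cdot\nabla V=-r(\cdot,\mu_v)+\tfrac14|\nabla e|_G^2\le-(1-C\varepsilon^{4-2\theta})\,r(\cdot,\mu_v).$$
Since $V$ and $Q$ are comparable to $|x|^2$ on $K_0$, trajectories decay exponentially. Integration in time gives the cost bound. ∎

For quasi-uniform centers and $O(N)$ suitably placed test points, $\varepsilon$ has order $\min\{\nu-2,\tau/(d+3)\}$ in $h_\Xi$. This order grows without bound with $\nu$. The full order $\nu-2$ is recovered with $O(N^{d+3})$ test points. We do not claim that these exponents are optimal.

## IV. An Example

The following variant of the obstacle example in [7] shows that the nonsmooth case occurs under (A1)–(A3). Take $d=m=2$, $\dot x=u$, $R=I$, and $Q(x)=|x|^2+A\,B(x)$. Here $A>0$, and $B\ge0$ is smooth and even in $x_2$. It is supported in the unit disc about $(2,0)$ and equals $1$ on the concentric disc of radius $1/2$. Since $|x|^2\le V<\infty$, we have $D=\mathbb R^2$.

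Consider initial states in the segment $[4,5]\times\{0\}$. A detour around the support of $B$ costs at most some $C_0$ independent of $A$. A trajectory that stays on the axis costs at least $\int2\sqrt Q\,|\dot x|\,dt\ge2\sqrt A$. For large $A$, an optimal trajectory must therefore leave the axis, and its mirror image is a second optimal trajectory. By Theorem 5(2), $V$ is not differentiable at any point of the segment.

Take $a>C_0$, and let $\Omega$ be a disc about the origin of radius greater than $\sqrt a$. Then $V\notin H(\Omega)$ for every native space of $C^1$ functions, so no global native norm estimate is possible. Nevertheless, Theorems 1, 3, and 4 apply on every compact subset of an open set of full measure in $\{V<a\}$.

## V. Conclusion

An optimal value function need not belong to a native space for native space rates to apply to it. A single convex program produces an element of the Matérn space that equals the value function on any prescribed compact subset of $\mathcal R_\Omega$. Its kernel approximations obey power function bounds, give stabilizing and nearly optimal feedback, and can be computed without an admissible initial policy. It remains to quantify how fast the set $\{v_\lambda\ne V\}$ shrinks, to test the scheme numerically, and to develop an online version.

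## VI. Appendix

The following regularity facts are classical in substance; see [25] for the finite horizon theory. Part (4) is a converse Lyapunov construction. We include a proof for the present undiscounted setting.

**Theorem 5.** *Assume (A1)–(A3).*

1. *We have $a_*>0$. Near the origin, $V$ is $C^\infty$ and $V=x^{\mathsf T}Px+O(|x|^3)$ with $P$ positive definite.*
2. *For $0<a<a_*$, the function $\min(V,a)$ is Lipschitz and satisfies $F(\min(V,a))\ge0$ almost everywhere. Every point of $D$ has an optimal trajectory, which is unique if $V$ is differentiable there.*
3. *The set $\mathcal R$ is open and has full measure in $D$. On $\mathcal R$, $V$ is $C^\infty$ and $F(V)=0$. The flow $\phi_t$ of $\psi_V$ gives the optimal trajectories, maps $\mathcal R$ into itself for $t\ge0$, and tends to $0$ uniformly on compact subsets.*
4. *The set $\mathcal R_\Omega$ is open. For each compact $K\subset\mathcal R_\Omega$, some $W\in C^\infty(\mathcal R_\Omega)$ has compact sublevel sets and satisfies (11).*

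*Proof.* (1) The stable manifold construction [23], [24] gives a $C^\infty$ solution $V_0=x^{\mathsf T}Px+O(|x|^3)$ of $F(V_0)=0$ on a small ball. Here $P$ is the positive definite stabilizing solution of the Riccati equation.

Choose $a_0>0$ so small that $O=\{V_0<2a_0\}$ is compactly contained in that ball. The law $\mu_{V_0}$ steers each point of $O$ to $0$ at cost $V_0$. Along any trajectory in the ball, $-\frac d{dt}V_0\le r$. So a trajectory tending to $0$ costs at least $V_0(x_0)$ if it stays in $O$, and at least $2a_0$ otherwise. Hence $O=\{V<2a_0\}$ and $V=V_0$ on $O$.

(2) Fix $a<a'<a_*$. A trajectory of cost at most $a'$ stays in the bounded set $\{V\le a'\}$. On that set, $Q$ is bounded away from zero outside $\{V\le a_0\}$. So the trajectory reaches $\{V\le a_0\}$ within a fixed time $T$, which we may increase freely. Switching to $\mu_{V_0}$ on arrival does not raise the cost.

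Thus, when $V(x)\le a$, the value $V(x)$ is the infimum of
$$I(x,u)=\int_0^Tr\,dt+V_0(x(T)),$$
and we may restrict to controls with $V(x(T))\le a_0$. The functional $I$ is smooth on the open set of $(x,u)\in\mathbb R^d\times L^2$ for which $x(T)\in O$, and $V\le I$ there.

The dynamics are affine in $u$, so weak compactness in $L^2$ gives a minimizer $u$. By Gronwall's inequality, $I(\cdot,u)$ is defined and uniformly $C^2$ on a ball of fixed radius about $x$. It touches $V$ from above at $x$. Hence $\min(V,a)$ is Lipschitz and $D$ is open.

By the first-order optimality conditions, each optimal trajectory lifts to a solution of
$$\dot x=\partial_p\mathcal H,\qquad\dot p=-\partial_x\mathcal H,\qquad p(T)=\nabla V_0(x(T)). \tag{20}$$
Here $p(t)$ is the gradient of the upper support function at $x(t)$ obtained by freezing the control on $[t,T]$. If $V$ is differentiable at $x$, then $p(0)=\nabla V(x)$, so the optimal trajectory is unique. Conservation of $\mathcal H$ then gives $F(V)(x)=0$. Almost everywhere on $\{V\ge a\}$, the gradient of $\min(V,a)$ vanishes and its residual is $Q\ge0$.

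(3) For $z\in O$, solve (20) backward from $(z,\nabla V_0(z))$. Where the solution exists on $[0,T]$, let $\mathcal X(z)$ be its initial state and $\mathcal C(z)$ its total cost. Both maps are smooth.

By the theorems of Rademacher and Sard, almost every $x\in\{V<a\}$ is both a differentiability point of $V$ and a regular value of $\mathcal X$. Let $z$ be the endpoint of its unique optimal trajectory. By the weak compactness used in (2), the endpoints of optimal trajectories from nearby states are close to $z$. Therefore $V=\mathcal C\circ\mathcal X^{-1}$ near $x$, where $\mathcal X^{-1}$ is the local inverse. So $x\in\mathcal R$.

Now let $x\in\mathcal R$ be arbitrary, and take $a>V(x)$. For $y$ near $x$, the optimal trajectory $\phi_t(y)$ is the projection of the Hamiltonian trajectory starting at $(y,\nabla V(y))$. Thus $\phi_T$ is a $C^1$ right inverse of $\mathcal X$. It follows that $\mathcal X$ is a local diffeomorphism at $\phi_T(x)$, and that $V=\mathcal C\circ\mathcal X^{-1}$ is $C^\infty$ near $x$.

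For invariance, fix $t\le T$. At $\phi_t(y)$, the function $V$ has a $C^2$ upper support by (2). It also has a $C^2$ lower support. To construct it, run the optimal control of $y$ backward for time $t$ from a point $z$ near $\phi_t(y)$. If this ends at $y'(z)$ with running cost $\ell(z)$, then
$$V(z)\ge V(y'(z))-\ell(z),$$
with equality at $z=\phi_t(y)$.

Both supports have $C^2$ bounds uniform in $y$. So, for $z_i=\phi_t(y_i)$ with costates $p_i$, $i=1,2$,
$$|V(z)-V(z_i)-p_i\cdot(z-z_i)|\le C|z-z_i|^2$$
on balls of fixed radius about $z_i$. Comparing the two expansions on the ball of radius $|z_1-z_2|$ about $z_1$ gives $|p_1-p_2|\le C|z_1-z_2|$. The backward Hamiltonian flow then gives $|y_1-y_2|\le C|z_1-z_2|$. Hence $D\phi_t(x)$ is invertible.

The identity $V(\phi_t(y))=V(y)-\int_0^tr$ now shows that $\phi_t(x)\in\mathcal R$. Along the trajectory $p=\nabla V$, so $\phi_t$ is the flow of $\psi_V$. Uniform attraction follows from the uniform time $T$ and part (1).

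(4) The set $\mathcal R_\Omega$ is invariant, and uniform attraction makes it open. Choose a closed ball $B_0\subset\mathcal R_\Omega$ about the origin. Choose a smooth $\vartheta\ge0$ on $\mathcal R_\Omega$ that has compact sublevel sets and vanishes on $B_0$. Let $\eta_0\ge0$ be smooth, equal to $0$ near the origin and to $1$ outside $B_0$. Put
$$\omega=\eta_0\big(1+(\psi_V\cdot\nabla\vartheta)^2\big),\qquad W_0(x)=\int_0^\infty\omega(\phi_t(x))\,dt.$$
Locally in $x$, the integrand vanishes after a fixed time, so $W_0$ is smooth. Since $\omega\ge|\psi_V\cdot\nabla\vartheta|$, we have $W_0\ge\vartheta$, so the sublevel sets of $W_0$ are compact. Finally, $\psi_V\cdot\nabla W_0=-\omega\le-1$ outside $B_0$. Take $W=W_0-1-\max_{K\cup B_0}W_0$. ∎

## References

[1] A. Bouland, S. Niu, S. T. Paruchuri, A. Kurdila, J. Burns, and E. Schuster, "Rates of convergence in a class of native spaces for reinforcement learning and control," arXiv:2309.07383, 2023.

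[2] R. W. Beard, G. N. Saridis, and J. T. Wen, "Galerkin approximations of the generalized Hamilton–Jacobi–Bellman equation," *Automatica*, vol. 33, 1997.

[3] M. Abu-Khalaf and F. L. Lewis, "Nearly optimal control laws for nonlinear systems with saturating actuators using a neural network HJB approach," *Automatica*, vol. 41, 2005.

[4] T. Ehring, B. Azmi, and B. Haasdonk, "Recovery of the optimal control value function in reproducing kernel Hilbert spaces from verification conditions," arXiv:2512.07477, 2025.

[5] B. Hamzi and U. Vaidya, "Kernel-based LMI approaches to solving the Hamilton–Jacobi–Bellman equation and nonlinear optimal control," arXiv:2603.01084, 2026.

[6] Y. Nakano, "Convergence of kernel and neural-network methods for Hamilton–Jacobi–Bellman equations on unbounded domains," arXiv:2610.09299, 2026.

[7] K. Kunisch and D. Vásquez-Varas, "Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions," arXiv:2312.11981, 2023.

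[8] R. Vinter, "Convex duality and nonlinear optimal control," *SIAM J. Control Optim.*, vol. 31, 1993.

[9] J. B. Lasserre, D. Henrion, C. Prieur, and E. Trélat, "Nonlinear optimal control via occupation measures and LMI-relaxations," *SIAM J. Control Optim.*, vol. 47, 2008.

[10] E. Berthier, J. Carpentier, A. Rudi, and F. Bach, "Infinite-dimensional sums-of-squares for optimal control," in *Proc. IEEE Conf. Decision and Control*, 2022.

[11] E. Berthier, Z. Kobeissi, and F. Bach, "A stochastic optimization approach to control-affine optimal control problems," arXiv:2609.29265, 2026.

[12] A. Szpiro and P. Dupuis, "Second order numerical methods for first order Hamilton–Jacobi equations," *SIAM J. Numer. Anal.*, vol. 40, 2002.

[13] L. A. Caffarelli and A. Friedman, "The free boundary for elastic-plastic torsion problems," *Trans. Amer. Math. Soc.*, vol. 252, 1979.

[14] F. Générau, É. Oudet, and B. Velichkov, "Cut locus on compact manifolds and uniform semiconcavity estimates for a variational inequality," arXiv:2006.07222, 2020.

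[15] F. Bernis, "Compactness of the support in convex and nonconvex fourth order elasticity problems," *Nonlinear Anal.*, vol. 6, 1982.

[16] O. L. Mangasarian and R. R. Meyer, "Nonlinear perturbation of linear programs," *SIAM J. Control Optim.*, vol. 17, 1979.

[17] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2004.

[18] E. M. Stein, *Harmonic Analysis*. Princeton University Press, 1993.

[19] D.-X. Zhou, "Derivative reproducing properties for kernel methods in learning theory," *J. Comput. Appl. Math.*, vol. 220, 2008.

[20] R. Arcangéli, M. C. López de Silanes, and J. J. Torrens, "An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing," *Numer. Math.*, vol. 107, 2007.

[21] D. Drusvyatskiy and A. S. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods," *Math. Oper. Res.*, vol. 43, 2018.

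[22] R. Schaback, "Improved error bounds for scattered data interpolation by radial basis functions," *Math. Comp.*, vol. 68, 1999.

[23] D. L. Lukes, "Optimal regulation of nonlinear dynamical systems," *SIAM J. Control*, vol. 7, 1969.

[24] A. van der Schaft, *$L_2$-Gain and Passivity Techniques in Nonlinear Control*, 3rd ed. Springer, 2017.

[25] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.
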